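\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\ex}{\mathrm e}
\newcommand{\ylin}{y_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\title{Near-optimality of linear reduced order models among finite memory
models for linear systems with additive Wiener noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether $\mathcal H_2$-optimal model order reduction
can be beaten by other ways of simulating a stable linear system with additive
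Wiener noise in limited memory. A competitor reads the noise once and may be
nonlinear, time-varying and randomized. Its state consists of $r$ linear
functionals of the noise and $b$ bits. We prove that a stable linear
time-invariant model of order $O((r+b)/\eta^3)$ has at most $1+\eta$ times its
mean output error, for every $\eta\in(0,1]$. Errors are measured uniformly over
$t\ge0$, and the implied constant is absolute. The result follows from a
convolution theorem: at a typical time, and up to a small remainder, the error
of every competitor contains a fixed Gaussian vector as an independent summand,
and a linear model essentially attains this Gaussian error. We derive
consequences for contractive Lipschitz nonlinear reduced models, for L\'evy
noise with a nondegenerate Gaussian part and for the damped wave equation.
Counterexamples in mean square show that the comparison fails for pure jump
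noise and for multiplicative noise.
\end{abstract}

\section{Introduction}

We study the linear stochastic system
\begin{subequations}\label{sys}
\begin{align}
 dx(t)&=[Ax(t)+B_1u(t)]\,dt+B_2\,dM(t),\quad x(0)=0,\\
 y(t)&=Cx(t),\quad t\ge0.
\end{align}
\end{subequations}
Here $A\in\R^{n\times n}$ is Hurwitz, $C\in\R^{p\times n}$, and $M$ is a square
integrable L\'evy process with mean zero and $\E[M(t)M(t)^T]=Kt$. Redmann and
Freitag \cite{RF} split \eqref{sys} into a subsystem driven by the control and
a subsystem driven by the noise, and reduce the two separately. Our subject is
the noise subsystem, so we set $u=0$. Lower bounds for this case apply to every
reduced model of the whole system.

A \emph{linear reduced order model} (linear ROM) of order $k$ is a system
\begin{equation}\label{rom}
 d\hat x(t)=\hat A\hat x(t)\,dt+\hat B_2\,dM(t),\quad \hat x(0)=0,\qquad
 \ylin(t)=\hat C\hat x(t),
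\end{equation}
with constant real coefficients and a Hurwitz matrix $\hat A\in\R^{k\times k}$.
Let $H(t)=C\ex^{At}B_2$ and $\hat H(t)=\hat C\ex^{\hat At}\hat B_2$. The It\^o
isometry gives the bound used in \cite[Section 3.1]{RF},
\begin{equation}\label{bound}
 \sup_{t\ge0}\E\|y(t)-\ylin(t)\|\le
 \mathcal E:=\Big(\int_0^\infty\|(H(t)-\hat H(t))K^{1/2}\|_F^2\,dt\Big)^{1/2}.
\end{equation}
We write $e_k$ for the infimum of this weighted $\mathcal H_2$-error
$\mathcal E$ over the linear ROMs of order at most $k$.

Models of the form \eqref{rom} are produced by balancing
\cite{BHRR,RFbal} and by the version of the iterative rational Krylov algorithm
(IRKA) \cite{GAB} developed in \cite{RF}. The form \eqref{rom} is a choice,
however. What one wants is a small simulator with a small output error, and
there are many other candidates. Reduced models with random coefficients appear
in \cite{ST}. Nonlinear reduced models are designed for problems, such as wave
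propagation, on which linear ones converge slowly \cite{LC,Peh}. Neither
\eqref{bound} nor its minimization tells us how much is lost by excluding them.

We show that, for Wiener noise, little is lost. Suppose that a simulator reads
the noise once, stores $r$ linear functionals of it and $b$ bits, and has mean
error at most $\varepsilon$ for all $t\ge0$. If $d=r+2b\ge1$ and
$\eta\in(0,1]$, then a linear ROM of order at most $\lceil200d/\eta^3\rceil$
has mean error at most $(1+\eta)\varepsilon$ (Theorem \ref{main}). In
particular, for every integer $d\ge1$,
\begin{equation}\label{sandwich}
 \frac{e_{200d}}{\sqrt{2\pi}}\ \le\
 \inf_{r+2b\le d}\ \sup_{t\ge0}\E\|y(t)-\hat y(t)\|\ \le\ e_d,
\end{equation}
where the infimum runs over the outputs $\hat y$ of all such simulators. Thus
the optimal value of the problem posed in \cite{RF} is also a lower bound for
all of these methods. No constant depends on the dimensions, the stiffness or
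the stability margin of \eqref{sys}.

Several earlier results connect memory with linear approximation. Mullis and
Roberts \cite{MR} minimize roundoff noise among the linear realizations of a
given filter. Creutzig, Globerson and Tishby \cite{CGT} compress the past of a
linear Gaussian system at a single time and arrive at its Hankel singular
values. The limits on Lipschitz encoders and decoders in \cite{CDPW} are static
as well. Sequential rate distortion theory \cite{TKPM} is dynamic and leads to
log-determinant problems, but it restricts communication and leaves the memory
of the decoder unlimited. For data streams, Li, Nguyen and Woodruff \cite{LNW}
replace algorithms that are correct on worst-case turnstile streams by linear
sketches. Braverman, Garg and Woodruff \cite{BGW} bound the memory needed to
sum random signs. To our knowledge, no comparison with $e_k$ that holds for
every system under its actual Gaussian noise has been published.

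There are two difficulties. First, a competitor may discard information at any
time, so a static argument does not account for the accumulation of its errors.
Second, it may fail badly on rare events. Its error covariance can then be
large although its mean error is small. We handle the first difficulty by a
Lyapunov inequality. For the second, we give the competitor the state of a
specially chosen Gaussian model for free. The optimality conditions for this
Gaussian model show that the competitor's own memory adds almost nothing to it.

Section \ref{sec:add} contains the main theorem and its proof. Section
\ref{sec:ext} treats nonlinear reduced equations, finite horizons and general
kernels. Section \ref{sec:mult} deals with jumps and multiplicative noise, and
Section \ref{sec:wave} with the damped wave equation, the test problem of
\cite{RF}.

\section{Systems with additive Wiener noise}\label{sec:add}

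\subsection{Causal reduced models and the main result}

Dimension alone does not measure the size of an arbitrary nonlinear model,
because one real number can encode any number of bits. We therefore count real
variables only if they are linear in the noise, and count everything else in
bits.

\begin{defn}\label{model}
A \emph{causal model} consists of a random seed $U$ with values in a Polish
space and independent of $M$, a state $Z(t)=(\ell(t),q(t))$, and an output
$\hat y(t)\in\R^p$, such that the following holds.
\begin{enumerate}[(i)]
\item $Z(0)$ is a function of $U$. For $s\le t$, the state $Z(t)$ is almost
surely a function of $s$, $t$, $U$, $Z(s)$ and the increments of $M$ on
$[s,t]$. The output $\hat y(t)$ is a function of $t$, $U$ and $Z(t)$.
\item $\ell(t)=\ell_0(t,U)+\int_0^tG(t,s,U)\,dM(s)\in\R^r$, where
$G(t,\cdot,U)$ is square integrable.
\item $q(t)$ takes values in a countable set and has Shannon entropy at most
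$b$ bits for each $t$.
\end{enumerate}
All functions and processes are assumed to be jointly measurable. The
\emph{size} of the model is $r+2b$.
\end{defn}

A linear ROM of order $r$ has size $r$. So does a linear model of order $r$
whose coefficients depend on time and on $U$, followed by any nonlinear output
map. Every time stepping program with $b$ bits of memory is a causal model as
well. In that case $q$ is the content of the memory, and
$\ell(t)=M(t)-M(t_j)$ collects the current noise increment. There is no
restriction on the step size, the length of the program or the work per step.

\begin{thm}\label{main}
Let $M$ be a Wiener process and $d\ge1$. Let $\hat y$ be the output of a causal
model of size at most $d$, and let $k$ be an integer.
\begin{enumerate}[(a)]
\item If $\eta\in(0,1]$ and $k\ge200d/\eta^3$, then there is a linear ROM of
order at most $k$, the same for all causal models of size at most $d$, with
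\[
 \sup_{t\ge0}\E\|y(t)-\ylin(t)\|\le(1+\eta)\sup_{t\ge0}\E\|y(t)-\hat y(t)\|.
\]
Moreover,
\begin{equation}\label{ekmean}
 e_k\le(1+\eta)\sqrt{\pi/2}\ \sup_{t\ge0}\E\|y(t)-\hat y(t)\|.
\end{equation}
\item If $k+1>d$, then
\[
 e_k^2\le\frac{k+1}{k+1-d}\ \sup_{t\ge0}\E\|y(t)-\hat y(t)\|^2.
\]
\item If $\Prob(\|y(t)-\hat y(t)\|\le\varepsilon)\ge\vartheta>0$ for all
$t\ge0$ and $k\ge600d/\vartheta^3$, then $e_k\le7\varepsilon/\vartheta$.
\end{enumerate}
\end{thm}

For $p=1$, the left-hand side of \eqref{bound} equals
$\sqrt{2/\pi}\,\mathcal E$. Any globally $\mathcal H_2$-optimal ROM of order at
most $k$ can then be used in (a). Part (c) shows that even a competitor which
is allowed to fail with probability $0.99$ gains only constant factors in size
and error. We have not tried to optimize the numerical constants.

\begin{remark}
At equal size a competitor can win, and (b) is sharp for $k=d=1$. Let $K=1$ and
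$H(t)=2\ex^{-t}\cos\omega t$. As $\omega\to\infty$, we have
$\|H\|_{L^2}^2\to1$, while the squared inner product of $H$ with
$\sqrt{2\mu}\,\ex^{-\mu t}$ equals
$8\mu(1+\mu)^2/((1+\mu)^2+\omega^2)^2$ and tends to zero uniformly in $\mu>0$.
Hence $e_1^2\to1$. Now let $U$ be uniform on $[0,2\pi]$ and set
\[
 d\ell=-\ell\,dt+\cos(\omega t+U)\,dM,\quad\ell(0)=0,\qquad
 \hat y=2\cos(\omega t+U)\,\ell.
\]
The mean square error is at most
$\int_0^\infty\ex^{-2s}(1+\frac12\cos2\omega s)\,ds$, which tends to $1/2$.
\end{remark}

\subsection{A cone of error covariances}

Write $M=K_1W$, where $K_1$ has full column rank and $W$ is a standard Wiener
process in $\R^m$, and put $B=B_2K_1$. Models driven by $M$ and by $W$ are the
same objects, so in this section and the next we take $M=W$ and
$H(t)=C\ex^{At}B$. The case $H=0$ is trivial. Since $y$ depends only on $H$, we
may assume that $(A,B,C)$ is minimal and that its reachability Gramian is the
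identity:
\begin{equation}\label{normal}
 A+A^T+BB^T=0.
\end{equation}
Let $Q>0$ be the observability Gramian. We define
\[
 \cK=\{\Sigma=\Sigma^T:\ A\Sigma+\Sigma A^T\le0\},\qquad
 c(\Sigma)=\tr(C\Sigma C^T).
\]
The set $\cK$ is a closed convex cone that contains $I$. If $\Sigma\in\cK$ and
$F=-(A\Sigma+\Sigma A^T)$, then
\begin{equation}\label{potential}
 \Sigma=\int_0^\infty\ex^{At}F\ex^{A^Tt}\,dt\ge0,\qquad c(\Sigma)=\tr(QF).
\end{equation}

We first turn elements of $\cK$ into linear ROMs. This uses the
Adamjan--Arov--Krein theorem \cite{AAK} in Glover's multivariable form
\cite{Glover}. It states that, for a stable real system of order $n$ with
Gramians $P_0,Q_0$ and for $k<n$, there is a stable real system of order at
most $k$ such that the two Hankel operators differ in norm by at most
$\lambda_{k+1}(P_0Q_0)^{1/2}$. Eigenvalues are numbered in decreasing order.
For earlier links between this theorem and $L^2$ approximation, see \cite{BS}.

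\begin{lem}\label{round}
Let $\Sigma\in\cK$ with $0<\Sigma\le I$ and $\tr(I-\Sigma)\le\kappa<k+1$. Then
there is a linear ROM of order at most $k$ with
\[
 \int_0^\infty(H-\hat H)(H-\hat H)^T\,dt\le\frac{k+1}{k+1-\kappa}\,C\Sigma C^T.
\]
\end{lem}

\begin{proof}
For $k\ge n$, take the system itself. Let $k<n$. Since
$\lambda_{k+1}(I-\Sigma)\le\kappa/(k+1)$, we have
$\mu:=\lambda_{k+1}(\Sigma^{-1})\le(k+1)/(k+1-\kappa)$. Put
$C_0=F^{1/2}\Sigma^{-1}$. Then $A^T\Sigma^{-1}+\Sigma^{-1}A+C_0^TC_0=0$, so
$(A,B,C_0)$ has the Gramians $I$ and $\Sigma^{-1}$. Let
$(\hat A,\hat B,\hat C_0)$ be the approximant from the theorem just quoted. On
$L^2(0,\infty;\R^m)$ define
\[
 \mathcal R\varphi=\int_0^\infty\ex^{At}B\varphi(t)\,dt,\qquad
 \hat{\mathcal R}\varphi=\int_0^\infty\ex^{\hat At}\hat B\varphi(t)\,dt.
\]
The Hankel operator of $(A,B,C_0)$ maps $\varphi$ to the function
$C_0\ex^{A\cdot}\mathcal R\varphi$, whose norm is
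$\|\Sigma^{-1/2}\mathcal R\varphi\|$. The Hankel operator of the approximant
vanishes on $\ker\hat{\mathcal R}$. If $\Pi$ is the orthogonal projection onto
this kernel, then $\|\Sigma^{-1/2}\mathcal R\Pi\|^2\le\mu$. Equivalently,
$\mathcal R\Pi\mathcal R^*\le\mu\Sigma$.

The operator $\mathcal R(I-\Pi)$ vanishes on $\ker\hat{\mathcal R}$, so it
equals $V\hat{\mathcal R}$ for some matrix $V$. Take the ROM
$(\hat A,\hat B,CV)$. The map $\varphi\mapsto\int_0^\infty(H-\hat H)\varphi\,dt$
is then $C\mathcal R\Pi$. Multiplying it by its adjoint gives
$\int_0^\infty(H-\hat H)(H-\hat H)^Tdt=C\mathcal R\Pi\mathcal R^*C^T
\le\mu\,C\Sigma C^T$.
\end{proof}

Conversely, every causal model produces elements of $\cK$. Its size enters only
through the following form of the standard Gaussian entropy inequality.

\begin{lem}\label{info}
Suppose that the vectors $\xi$, $v$ and $\ell\in\R^r$ are jointly Gaussian
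given $U$, and that $\xi\sim N(0,I)$ is independent of $(U,v)$. Let $q$ be a
discrete random variable with entropy at most $b$ bits. Then
\[
 \E\big\|\E[\xi\mid U,v,\ell,q]\big\|^2\le r+2b.
\]
\end{lem}

\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

In the next lemma, the causal model is given the state $v$ of an auxiliary
linear system for free. Let $W'$ be a further standard Wiener process and let
$(\bar x(0),v(0))$ be a centered Gaussian vector. Assume that $U$, $W$, $W'$
and $(\bar x(0),v(0))$ are independent, and let
\begin{equation}\label{aux}
 d\bar x=A\bar x\,dt+B\,dW,\qquad dv=A_vv\,dt+B_v\,dW+B_v'\,dW'
\end{equation}
with constant matrices. The choice $v\equiv0$ is allowed.

\begin{lem}\label{mono}
Suppose that the conditional covariance of $\bar x(t)$ given $v(t)$ is a matrix
$S_0>0$ that does not depend on $t$. For a causal model of size at most $d$,
let $S(t)$ be the covariance matrix of
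$\bar x(t)-\E[\bar x(t)\mid U,Z(t),v(t)]$. Then, for every $T>0$, the mean
$\bar S=\frac1T\int_0^TS(t)\,dt$ satisfies
\[
 \bar S\in\cK,\qquad0<\bar S\le S_0,\qquad\tr(I-S_0^{-1}\bar S)\le d.
\]
\end{lem}

\begin{proof}
Let $\mathcal G_t=\sigma(U,Z(t),v(t))$. The vector
$\bar x(t)-\E[\bar x(t)\mid v(t)]$ has law $N(0,S_0)$ and is independent of
$(U,v(t))$. Its conditional expectation given $\mathcal G_t$ has covariance
$S_0-S(t)$. Hence $S(t)\le S_0$, and Lemma \ref{info} gives
$\tr(I-S_0^{-1}S(t))\le d$. Also $S(0)=S_0$, because $Z(0)$ is a function of
$U$.

Let $\mathcal N$ be generated by the increments of $(W,W')$ on $[t,t+h]$. It is
independent of $\sigma(\mathcal G_t,\bar x(t))$, and
$\bar x(t+h)-\ex^{Ah}\bar x(t)$ is $\mathcal N$-measurable. Therefore
\[
 \bar x(t+h)-\E[\bar x(t+h)\mid\mathcal G_t\vee\mathcal N]
 =\ex^{Ah}\big(\bar x(t)-\E[\bar x(t)\mid\mathcal G_t]\big).
\]
By Definition \ref{model}(i) and \eqref{aux}, we have
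$\mathcal G_{t+h}\subset\mathcal G_t\vee\mathcal N$ up to null sets.
Conditioning on less increases the error covariance, so
\begin{equation}\label{loss}
 S(t+h)\ge\ex^{Ah}S(t)\ex^{A^Th}.
\end{equation}
In particular, $\ex^{-At}S(t)\ex^{-A^Tt}$ is monotone, so $S$ is measurable.
Moreover $S(t)\ge\ex^{At}S_0\ex^{A^Tt}>0$. Averaging \eqref{loss} over $[0,T]$
yields
\[
 \ex^{Ah}\bar S\ex^{A^Th}-\bar S
 \le\frac1T\int_0^h\big(S(T+t)-S(t)\big)\,dt
 \le\frac1T\int_0^h\big(S_0-\ex^{At}S_0\ex^{A^Tt}\big)\,dt=O(h^2).
\]
We divide by $h$ and let $h\downarrow0$ to obtain $\bar S\in\cK$.
\end{proof}

\subsection{Conditions for optimality and a convolution theorem}

We now choose the auxiliary system. Its error covariance comes from an
optimization problem that trades accuracy against stored information.

\begin{lem}\label{extremal}
For every integer $1\le\kappa\le n-1$, there is a $\Sigma\in\cK$ with
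$0<\Sigma<I$ and $\tr(I-\Sigma)\le\kappa$ such that
\begin{equation}\label{opt}
 c(\Sigma-S)\le\frac{c(\Sigma)}{\kappa}\,\tr(I-\Sigma^{-1}S)
 \qquad\text{for all }S\in\cK\text{ with }S\le\Sigma.
\end{equation}
\end{lem}

\begin{proof}
We minimize
\[
 \Psi(\Sigma)=\kappa\log c(\Sigma)-\log\det\Sigma
 \qquad\text{over }\{\Sigma\in\cK:\ 0<\Sigma\le I\}.
\]
By \eqref{potential} and $Q>0$, there is a $c_0>0$ with
$c(\Sigma)\ge c_0\lambda_1(\Sigma)$ on $\cK$. On the feasible set,
$\det\Sigma\le\lambda_1(\Sigma)^{n-1}\lambda_n(\Sigma)
\le\lambda_1(\Sigma)^\kappa\lambda_n(\Sigma)$. Hence
$\Psi(\Sigma)\ge\kappa\log c_0-\log\lambda_n(\Sigma)$. The sublevel sets are
therefore compact, and a minimizer $\Sigma$ exists. The derivative of $\Psi$ at
$\Sigma$ in a direction $D$ is
\[
 \kappa\,c(D)/c(\Sigma)-\tr(\Sigma^{-1}D).
\]
For $S$ as in \eqref{opt}, the matrix $\Sigma+h(S-\Sigma)$ is feasible for
$0\le h<1$. The derivative in the direction $S-\Sigma$ is thus nonnegative,
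which is \eqref{opt}.

A positive definite matrix $X$ lies in $\cK$ if and only if
$X^{-1}A+A^TX^{-1}\le0$. Hence the curve $((1-h)\Sigma^{-1}+hI)^{-1}$,
$0\le h\le1$, is feasible too. Its tangent at $h=0$ is $\Sigma-\Sigma^2$, and
we obtain
\[
 \tr(I-\Sigma)\le\kappa\,c(\Sigma-\Sigma^2)/c(\Sigma)<\kappa.
\]
Finally, we replace $\Sigma$ by $\theta\Sigma$ with $\theta<1$ so close to $1$
that the trace bound persists. Property \eqref{opt} is unchanged because $\cK$
is a cone.
\end{proof}

Inequality \eqref{opt} concerns only second moments. However, it holds for all
positive multiples of $\Sigma$ at once. The next lemma converts second moment
bounds at all scales into approximate independence. It uses the innovation
coupling that underlies F\"ollmer's drift, see \cite{Lehec}. Gaussian
observations of increasing precision are also the basis of stochastic
localization \cite{EM,Eldan}.

\begin{lem}\label{couple}
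Let $\xi\sim N(0,\Sigma)$ with $\Sigma>0$, and let $\mathcal A$ be a
$\sigma$-algebra. Let $(\beta_\nu)_{\nu\ge0}$ be a Wiener process with
covariance matrix $\Sigma$ that is independent of $\sigma(\xi,\mathcal A)$. Put
\[
 Y_\nu=\nu\xi+\beta_\nu,\qquad
 \Delta_\nu=\E[\xi\mid\mathcal A,Y_\nu]-\E[\xi\mid Y_\nu].
\]
Then there is a vector $\xi'\sim N(0,\Sigma)$, independent of $\mathcal A$,
such that
\[
 \xi-\xi'=\int_0^\infty\frac{\Delta_\nu}{1+\nu}\,d\nu.
\]
\end{lem}

\begin{proof}
See Appendix \ref{app:couple}.
\end{proof}

The following result describes the error distribution of an arbitrary causal
model. Its form is that of H\'ajek's convolution theorem in statistics
\cite{Hajek}, with the linear ROM in the role of the efficient estimator.

\begin{thm}\label{conv}
Let $M$ be a Wiener process. For every integer $\kappa\ge1$, there is a
positive semidefinite matrix $\Gamma\in\R^{p\times p}$, depending only on the
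system and on $\kappa$, with the following properties.
\begin{enumerate}[(a)]
\item For every integer $k\ge\kappa$, there is a linear ROM of order at most
$k$ whose error is, at all times, centered Gaussian with covariance at most
$\frac{k+1}{k+1-\kappa}\Gamma$.
\item Consider any causal model of size at most $d$. Let $\tau$ be uniformly
distributed on $[0,T]$ and independent of $(U,M)$. On an extension of the
probability space,
\[
 y(\tau)-\hat y(\tau)=\zeta+\chi+\rho,
\]
where $\zeta\sim N(0,\Gamma)$ is independent of $\chi$ and
\[
 (\E\|\rho\|^2)^{1/2}\le2\sqrt{\frac d\kappa\,\tr\Gamma}+\sqrt{\frac{\tr Q}T}.
\]
Here $Q$ is the observability Gramian in the coordinates \eqref{normal}.
\end{enumerate}
\end{thm}

\begin{proof}
If $\kappa\ge n$, take $\Gamma=0$ and $\rho=0$, and use the system itself in
(a). Otherwise, let $\Sigma$ be given by Lemma \ref{extremal} and put
$\Gamma=C\Sigma C^T$. Part (a) follows from Lemma \ref{round} and the It\^o
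isometry. We prove (b) in three steps.

\emph{Step 1: a Gaussian model with error covariance $\Sigma$.} Let
$F=-(A\Sigma+\Sigma A^T)$ and $\Lambda=I-\Sigma>0$. By \eqref{normal},
\begin{equation}\label{lam}
 A\Lambda+\Lambda A^T+BB^T=F.
\end{equation}
Take $v_0\sim N(0,\Lambda)$, $\xi_0\sim N(0,\Sigma)$ and a standard Wiener
process $W'$ in $\R^n$, independent of each other and of $(U,W,\tau)$. Define
\begin{align*}
 d\bar x&=A\bar x\,dt+B\,dW,&\bar x(0)&=v_0+\xi_0,\\
 dv&=(A-F\Lambda^{-1})v\,dt+B\,dW+F^{1/2}dW',&v(0)&=v_0.
\end{align*}
By \eqref{normal} and \eqref{lam}, the constant matrices
$\E[\bar x\bar x^T]=I$ and $\E[\bar xv^T]=\E[vv^T]=\Lambda$ solve the
differential equations for the second moments, and they have the correct
initial values. Hence, for each $t$, the vector $\xi(t)=\bar x(t)-v(t)$ has law
$N(0,\Sigma)$ and is independent of $v(t)$.

\emph{Step 2: the causal model adds little at every scale.} Fix $\nu>0$. Let
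$z$ be a stationary solution of $dz=Az\,dt+F^{1/2}dW''$, where $z(0)$ and the
standard Wiener process $W''$ are independent of each other and of everything
above. Then $z(t)\sim N(0,\Sigma)$. The process $w=\bar x+\nu^{-1/2}z$
satisfies
\[
 dw=Aw\,dt+B\,dW+\nu^{-1/2}F^{1/2}dW'',
\]
so the pair $(v,w)$ is an auxiliary system of the form \eqref{aux}. Knowing
$(v(t),w(t))$ is the same as knowing $v(t)$ and $\nu\xi(t)+\nu^{1/2}z(t)$. The
conditional covariance of $\bar x(t)$ given this pair is therefore
$\Sigma/(1+\nu)$. Let $\bar S_\nu$ be the matrix from Lemma \ref{mono} for this
auxiliary system. Then $S=(1+\nu)\bar S_\nu$ satisfies $S\in\cK$, $S\le\Sigma$
and $\tr(I-\Sigma^{-1}S)\le d$. By \eqref{opt},
\begin{equation}\label{scale}
 c\Big(\frac\Sigma{1+\nu}-\bar S_\nu\Big)\le\frac d\kappa\,\frac{\tr\Gamma}{1+\nu}.
\end{equation}

\emph{Step 3: decoupling.} Apply Lemma \ref{couple} with $\xi=\xi(\tau)$ and
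$\mathcal A=\sigma(\tau,U,Z(\tau),v(\tau))$. Both $\beta_\nu$ and
$\nu^{1/2}z(\tau)$ have law $N(0,\nu\Sigma)$ and are independent of
$\sigma(\xi,\mathcal A)$. Conditioning on $\tau$ therefore shows that
$\xi-\E[\xi\mid\mathcal A,Y_\nu]$ has covariance $\bar S_\nu$. The vector
$\xi-\E[\xi\mid Y_\nu]$ has covariance $\Sigma/(1+\nu)$. By orthogonality,
$\E\|C\Delta_\nu\|^2$ is the left-hand side of \eqref{scale}. Minkowski's
inequality gives
\[
 \big(\E\|C(\xi-\xi')\|^2\big)^{1/2}
 \le\sqrt{\frac d\kappa\tr\Gamma}\int_0^\infty\frac{d\nu}{(1+\nu)^{3/2}}
 =2\sqrt{\frac d\kappa\tr\Gamma}.
\]
Since $y(t)=C\bar x(t)-C\ex^{At}\bar x(0)$, the decomposition in (b) holds with
\[
 \zeta=C\xi',\qquad\chi=Cv(\tau)-\hat y(\tau),\qquad
 \rho=C(\xi-\xi')-C\ex^{A\tau}\bar x(0).
\]
The vector $\chi$ is $\mathcal A$-measurable and hence independent of $\zeta$.
Finally,
\begin{equation}\label{transient}
 \E\|C\ex^{A\tau}\bar x(0)\|^2=\frac1T\int_0^T\|C\ex^{At}\|_F^2\,dt
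 \le\frac{\tr Q}T,
\end{equation}
which gives the bound on $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We need three elementary facts. If $\zeta\sim N(0,\Gamma)$,
$\gamma=\sqrt{\tr\Gamma}>0$, $a\in\R^p$ and $s>0$, then
\begin{equation}\label{gauss}
 \E\|\zeta+a\|\ge\E\|\zeta\|\ge\sqrt{2/\pi}\,\gamma,\qquad
 \Prob(\|\zeta+a\|\le s)\le\sqrt{\ex}\,s/\gamma.
\end{equation}
The first inequality follows from symmetry and
$2\|\zeta\|\le\|\zeta+a\|+\|\zeta-a\|$. It implies that $\E\|\zeta\|$ is
monotone in $\Gamma$. For the second, write $\|\zeta\|^2=\sum_i\gamma_ig_i^2$
with standard normal $g_i$ and the eigenvalues $\gamma_i$ of $\Gamma$.
Concavity of the square root gives
$\|\zeta\|\ge\gamma^{-1}\sum_i\gamma_i|g_i|$. The probability in \eqref{gauss}
is at most
\[
 \sqrt\ex\,\E\,\ex^{-\|\zeta+a\|^2/(2s^2)}
 \le\sqrt\ex\,\prod_i(1+\gamma_i/s^2)^{-1/2}\le\sqrt\ex\,s/\gamma.
\]

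\emph{Part (a).} Apply Theorem \ref{conv} with
$\kappa=\lceil57d/\eta^2\rceil$. Then $\sqrt{2\pi d/\kappa}\le\eta/3$ and
$\kappa/(k+1)\le\eta/3$. If $\Gamma=0$, the linear ROM is exact. Otherwise, let
$\varepsilon=\sup_t\E\|y(t)-\hat y(t)\|$. We have
$\varepsilon\ge\E\|\zeta+\chi\|-\E\|\rho\|$. Using \eqref{gauss} and letting
$T\to\infty$, we find
\[
 \varepsilon\ge\E\|\zeta\|-2\gamma\sqrt{d/\kappa}\ge(1-\eta/3)\,\E\|\zeta\|.
\]
The linear ROM of Theorem \ref{conv}(a) has mean error at most
\[
 (1-\eta/3)^{-1/2}\,\E\|\zeta\|\le(1-\eta/3)^{-3/2}\varepsilon\le(1+\eta)\varepsilon.
\]
The last inequality holds at $\eta=0$ and $\eta=1$, and in between by
convexity. For any linear ROM, \eqref{gauss} and the limit $t\to\infty$ give
$\mathcal E\le\sqrt{\pi/2}\,\sup_t\E\|y(t)-\ylin(t)\|$. This proves
\eqref{ekmean}.

\emph{Part (b).} Let $\varepsilon^2=\sup_t\E\|y(t)-\hat y(t)\|^2$. Apply Lemma
\ref{mono} with $v\equiv0$ and $\bar x(0)\sim N(0,I)$, so that $S_0=I$. The
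conditional expectation is the best estimate in mean square, hence
$c(S(t))\le\E\|C\bar x(t)-\hat y(t)\|^2$. Together with \eqref{transient}, this
gives $c(\bar S)^{1/2}\le\varepsilon+(\tr Q/T)^{1/2}$. Now apply Lemma
\ref{round} to $\bar S$ with $\kappa=d$, take traces, and let $T\to\infty$.

\emph{Part (c).} Apply Theorem \ref{conv} with
$\kappa=\lceil256d/\vartheta^3\rceil$. Since $k\ge2\kappa$, we have
$e_k\le\sqrt2\,\gamma$, and we may assume $\gamma>0$. By the hypothesis,
\[
 \vartheta\le\Prob\big(\|\zeta+\chi\|\le\varepsilon+\vartheta\gamma/4\big)
 +\Prob\big(\|\rho\|>\vartheta\gamma/4\big).
\]
We use \eqref{gauss} and Chebyshev's inequality and let $T\to\infty$. This
yields
\[
 \vartheta\le\sqrt\ex\Big(\frac\varepsilon\gamma+\frac\vartheta4\Big)
 +\frac{64d}{\kappa\vartheta^2}
 \le\sqrt\ex\,\frac\varepsilon\gamma+\frac{\sqrt\ex+1}4\,\vartheta.
\]
Hence $\gamma\le4.9\,\varepsilon/\vartheta$ and $e_k\le7\varepsilon/\vartheta$.
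\qed

\section{Nonlinear reduced order models and further extensions}\label{sec:ext}

\subsection{Nonlinear reduced equations}

Consider a nonlinear reduced model of dimension $\hat r$,
\begin{equation}\label{nl}
 d\hat x=f(\hat x)\,dt+g(\hat x)\,dW,\quad\hat x(0)=0,\qquad\hat y=\phi(\hat x).
\end{equation}
The maps $f$, $g$ and $\phi$ could be neural networks, for example. We assume
that, for some $L\ge2$, they are $L$-Lipschitz, $\|f(0)\|\le L$,
$\|g(0)\|_F\le L$, and
\begin{equation}\label{contract}
 2\langle a-a',f(a)-f(a')\rangle+\|g(a)-g(a')\|_F^2\le-\|a-a'\|^2/L
\end{equation}
for all $a,a'\in\R^{\hat r}$. The Lipschitz condition on $g$ refers to the
Frobenius norm. Condition \eqref{contract} is a nonlinear version of mean
square stability.

\begin{lem}\label{euler}
Under these assumptions, for every $\delta\in(0,1]$ there is a causal model of
size $O(m+\hat r\log(\hat rL/\delta))$ whose output differs from that of
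\eqref{nl} by at most $\delta$ in root mean square, for all $t\ge0$. The
implied constant is absolute.
\end{lem}

\begin{proof}
See Appendix \ref{app:euler}.
\end{proof}

\begin{cor}\label{nonlinear}
Suppose that \eqref{nl} satisfies these assumptions and has mean error at most
$\varepsilon\in(0,1]$ for all $t\ge0$. Then, for every $\eta\in(0,1]$, there is
a linear ROM of order
\[
 O\Big(\eta^{-3}\Big(m+\hat r\log\frac{\hat rL}{\eta\varepsilon}\Big)\Big)
\]
with mean error at most $(1+\eta)\varepsilon$ for all $t\ge0$.
\end{cor}

\begin{proof}
Use Lemma \ref{euler} with $\delta=\eta\varepsilon/3$ and Theorem
\ref{main}(a) with $\eta/3$ in place of $\eta$. Note that
$(1+\eta/3)^2\le1+\eta$.
\end{proof}

\subsection{Finite horizons and general kernels}

A competitor need not be accurate for all times. It suffices that its horizon
exceeds the memory of the system.

\begin{cor}
Suppose that a causal model driven by $W$ has size at most $d$, $d\ge1$, and
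mean error at most $\varepsilon$ on $[0,T]$. Then, for $k\ge400d$,
\[
 e_k\le\sqrt{2\pi}\,\Big(\varepsilon
 +\Big(\int_{T/2}^\infty\|H(t)\|_F^2\,dt\Big)^{1/2}\Big).
\]
\end{cor}

\begin{proof}
Start a copy of the model at each time $jT/2$, $j\ge0$. Feed it the subsequent
noise increments and discard it at age $T$. At most two copies are alive at any
time, so they form a causal model of size at most $2d$. Use the output of the
oldest copy. This copy has seen all increments of the last $T/2$ time units.
The increments it has missed contribute at most
$(\int_{T/2}^\infty\|H\|_F^2dt)^{1/2}$ to the error. Now apply \eqref{ekmean}
with $\eta=1$.
\end{proof}

Since no constant depends on $n$, the result also passes to stochastic partial
differential equations and to Volterra processes with square integrable
kernels.

\begin{cor}\label{kernel}
Inequality \eqref{ekmean} and Theorem \ref{main}(b) hold for
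$y(t)=\int_0^tH(t-s)\,dW(s)$ with any $H\in L^2(0,\infty;\R^{p\times m})$.
\end{cor}

\begin{proof}
Impulse responses of stable finite-dimensional systems are dense in $L^2$,
since they include the Laguerre functions. If $H$ changes by $\delta$ in $L^2$,
then $e_k$ changes by at most $\delta$. So do the mean error and the root mean
square error of a fixed causal model.
\end{proof}

\section{Systems with jumps or multiplicative noise}\label{sec:mult}

\subsection{Additive L\'evy noise}

Jumps cost only a constant factor if the Gaussian part of the noise is
nondegenerate.

\begin{cor}
Suppose that the Gaussian part of $M$ has covariance matrix $K_0$ and that
$K\le\varrho^2K_0$. Then every causal model of size at most $d$, $d\ge1$,
satisfies
\[
 e_k\le\varrho\sqrt{2\pi}\ \sup_{t\ge0}\E\|y(t)-\hat y(t)\|
 \qquad\text{for }k\ge200d.
\]
\end{cor}

\begin{proof}
By the L\'evy--It\^o decomposition, $M=M^c+J$ with a Wiener process $M^c$ and
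an independent jump part $J$. Write $y=y^c+y^J$ accordingly. If $(U,J)$ is
regarded as the seed, then $\hat y-y^J$ is the output of a causal model driven
by $M^c$, with the same size. It approximates $y^c$ with the same error. Apply
\eqref{ekmean} with $\eta=1$, and use
$\|XK^{1/2}\|_F\le\varrho\|XK_0^{1/2}\|_F$ for $X=H(t)-\hat H(t)$.
\end{proof}

Without a Gaussian part, there is no bound that depends only on the covariance.

\begin{prop}
Consider \eqref{sys} with scalar noise and $K=1$. For every $\varepsilon>0$,
there are a compound Poisson process $M$ with this covariance and a causal
model of size at most $1$ with
$\sup_t\E\|y(t)-\hat y(t)\|^2\le\varepsilon^2$.
\end{prop}

\begin{proof}
Let $M$ have intensity $\lambda$ and symmetric jumps $\pm\lambda^{-1/2}$. On
the grid $t_j=jh$, let $q(t)$ list the increments $\Delta_jM$ over the current
cell, up to time $t$, and over the preceding $j_0$ cells. Put
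$\hat y(t)=\sum_jH(t-t_j)\Delta_jM$, summed over these cells. By the It\^o
isometry, the mean square error does not depend on $\lambda$. It is at most
$\varepsilon^2$ for all $t$ if $h$ is small and $j_0h$ is large. For fixed $h$
and $j_0$, the entropy of $q(t)$ tends to zero as $\lambda\to0$, uniformly in
$t$.
\end{proof}

\subsection{Multiplicative noise}

The mean square comparison also fails for multiplicative Wiener noise, already
for one fixed control.

\begin{prop}
For every $n\ge1$, there is a mean square asymptotically stable system
\[
 dx=[Ax+B_1u]\,dt+Nx\,dW,\qquad y=Cx,
\]
of order $n+1$, with scalar $u$, $W$ and $y$ and with a deterministic initial
state, such that the following holds for $u\equiv1$. A causal model of size $1$
reproduces $y$ exactly, and $\E|y(t)|^2\to1$. Every system of the same form and
of order $k$ satisfies
\[
 \liminf_{t\to\infty}\E|y(t)-\hat y(t)|^2\ge1-(k+1)/\sqrt n.
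\]
\end{prop}

\begin{proof}
Let $h_j$ be the orthonormal Hermite polynomials for the standard normal law.
Consider
\[
 dx_0=(u-x_0)\,dt,\qquad dx_j=-jx_j\,dt+\sqrt{2j}\,x_{j-1}\,dW\quad(1\le j\le n),
\]
with $y=x_n$ and $x_j(0)=h_j(0)$. The matrix
$I\otimes A+A\otimes I+N\otimes N$ is triangular with negative diagonal, which
gives mean square stability. Let $d\ell=-\ell\,dt+\sqrt2\,dW$ and $\ell(0)=0$.
By It\^o's formula, $x_j=h_j(\ell)$. Hence $y=h_n(\ell)$ is the output of a
causal model of size $1$.

For the lower bound we may replace $\ell$ by its stationary version, because
this changes $y(t)$ by a term that tends to zero in $L^2$. With
$s=\frac12\log2$, we have $\ell(t+s)=(\ell(t)+\ell')/\sqrt2$. Here $\ell'$ is
standard normal and depends only on the increments after $t$. The addition
formula
\[
 h_n(\ell(t+s))=\sum_{j=0}^n\Big(2^{-n}\binom nj\Big)^{1/2}h_j(\ell(t))\,h_{n-j}(\ell')
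\]
is a singular value decomposition with respect to past and future. All squared
singular values are at most $n^{-1/2}$, and they sum to $1$. By variation of
constants, $\hat y(t+s)$ is an affine function of $\hat x(t)\in\R^k$ whose
coefficients depend only on the increments after $t$. It thus has rank at most
$k+1$ in this decomposition. The Eckart--Young theorem completes the proof.
\end{proof}

\section{The stochastic damped wave equation}\label{sec:wave}

We apply the results to the equation used in the experiments of \cite{RF}, with
one additive noise term. For $0<\alpha\le1$ and $f,g\in L^2(0,\pi)$, let
\[
 \partial_t^2X+\alpha\,\partial_tX=\partial_z^2X+f(z)\,\dot W(t),\qquad
 y(t)=\int_0^\pi X(t,z)g(z)\,dz,
\]
with zero Dirichlet and initial data. Let $f_j$ and $g_j$ be the coefficients
in the orthonormal sine basis. Then
\[
 H(t)=\sum_{j\ge1}a_j\,\ex^{-\alpha t/2}\sin\omega_jt,\qquad
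 \omega_j=\sqrt{j^2-\alpha^2/4},\qquad a_j=f_jg_j/\omega_j.
\]
Let $s_k$ be the $\ell^2$ norm of the sequence $(a_j)$ after $k$ entries of
largest modulus have been removed. The next result shows that, up to constant
factors in size and error, no causal model improves on keeping the dominant
modes.

\begin{prop}
There are absolute constants $c_1,c_2>0$ such that, for every integer $d\ge1$,
\[
 c_1s_{200d}\le\inf\ \sup_{t\ge0}\E|y(t)-\hat y(t)|
 \le c_2\,\alpha^{-1/2}s_{\lfloor d/2\rfloor},
\]
where the infimum runs over all causal models of size at most $d$.
\end{prop}

\begin{proof}
The frequencies $\pm\omega_j$ are separated by at least $1$. By Ingham's
inequalities \cite{Ingham}, the $L^2$ norm of a linear combination of the
$\ex^{\pm\mathrm i\omega_jt}$ on an interval of length $4\pi$ is comparable to
the $\ell^2$ norm of its coefficients, with absolute constants. For the upper
bound, keep the $\lfloor d/2\rfloor$ dominant modes, sum this estimate over
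consecutive intervals, and use \eqref{bound}.

For the lower bound, let $E:\ell^2\to L^2(0,4\pi)$ map the unit vectors to the
functions $\ex^{(-\alpha/2\pm\mathrm i\omega_j)t}$. It has a left inverse whose
norm is bounded by an absolute constant. The operator on $L^2(0,4\pi)$ with
kernel $H(s+t)$ equals $EDE^T$, where $D$ is diagonal with entries
$\pm a_j/(2\mathrm i)$. For a linear ROM of order $k$, the operator with kernel
$\hat H(s+t)$ has rank at most $k$. The Hilbert--Schmidt distance between the
two operators is at most $\sqrt{4\pi}\,\mathcal E$. We apply the left inverse
on both sides and use the Eckart--Young theorem for $D$. This shows that $e_k$
is at least an absolute multiple of $s_k$. The claim follows from Corollary
\ref{kernel} with $\eta=1$.
\end{proof}

\section{Conclusions}

For linear systems with additive Wiener noise, the optimal $\mathcal H_2$-error
determines what causal models of a given size can achieve, up to absolute
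constants in size and error. With a constant factor more states, a linear
time-invariant model comes within any prescribed factor $1+\eta$ of every such
competitor. The counterexamples for pure jump noise and for multiplicative noise
show where nonlinear reduced models can have a real advantage.

Our statements concern the noise subsystem and the global optimum $e_k$. They do
not assert that IRKA finds this optimum, or that linear models are optimal for
the control subsystem. We do not know whether the exponent $3$ in Theorem
\ref{main}(a) is best possible.

\appendix

\section{Proof of Lemma \ref{info}}\label{app:info}

Let $\mathcal H=\sigma(U,v,\ell)$ and $\xi_1=\E[\xi\mid\mathcal H]$. Given $U$,
the vector $\xi_1$ is a linear function of $\ell-\E[\ell\mid U,v]$, because
$\xi$ is independent of $(U,v)$. Its conditional covariance therefore has rank
at most $r$, and it is bounded by $I$. Hence $\E\|\xi_1\|^2\le r$.

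Given $\mathcal H$, the vector $\xi_2=\xi-\xi_1$ is centered Gaussian with
covariance at most $I$. We work under the conditional law given $\mathcal H$.
Suppose that $\{q=i\}$ has probability $\pi_i>0$, and put
$a_i=\E[\xi_2\mid q=i]$. By Jensen's inequality,
\[
 \ex^{\|a_i\|^2}\le\E\big[\ex^{\langle a_i,\xi_2\rangle}\mid q=i\big]
 \le\pi_i^{-1}\,\ex^{\|a_i\|^2/2}.
\]
Thus $\sum_i\pi_i\|a_i\|^2\le2\sum_i\pi_i\log(1/\pi_i)$. We take expectations
and use that conditioning does not increase entropy. This gives
$\E\|\E[\xi_2\mid\mathcal H,q]\|^2\le2b\log2\le2b$. Finally,
$\E[\xi\mid\mathcal H,q]=\xi_1+\E[\xi_2\mid\mathcal H,q]$, and the two terms
are orthogonal. \qed

\section{Proof of Lemma \ref{couple}}\label{app:couple}

Let $\mathcal Y_\nu=\mathcal A\vee\sigma(Y_\mu:\mu\le\nu)$. The bridge
$Y_\mu-\frac\mu\nu Y_\nu=\beta_\mu-\frac\mu\nu\beta_\nu$, $\mu\le\nu$, is
independent of $\sigma(\xi,\mathcal A,\beta_\nu)$. Hence
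$\E[\xi\mid\mathcal Y_\nu]=\E[\xi\mid\mathcal A,Y_\nu]$. We choose a
progressively measurable version of this process. The innovation process
\[
 \tilde\beta_\nu=Y_\nu-\int_0^\nu\E[\xi\mid\mathcal Y_\mu]\,d\mu
\]
is a continuous $(\mathcal Y_\nu)$-martingale with quadratic variation
$\nu\Sigma$. By L\'evy's characterization, it is a Wiener process with
covariance matrix $\Sigma$ that is independent of $\mathcal Y_0=\mathcal A$.
Since $\E[\xi\mid Y_\nu]=Y_\nu/(1+\nu)$, the product rule gives
\[
 d\Big(\frac{Y_\nu}{1+\nu}\Big)
 =\frac{d\tilde\beta_\nu}{1+\nu}+\frac{\Delta_\nu}{1+\nu}\,d\nu.
\]
As $\nu\to\infty$, we have $Y_\nu/(1+\nu)\to\xi$ in $L^2$. The integral of the
last term converges in $L^2$, because $\E\|\Delta_\nu\|^2\le\tr\Sigma/(1+\nu)$.
The claim follows with $\xi'=\int_0^\infty(1+\nu)^{-1}d\tilde\beta_\nu$, whose
covariance is $\Sigma\int_0^\infty(1+\nu)^{-2}d\nu=\Sigma$. \qed

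\section{Proof of Lemma \ref{euler}}\label{app:euler}

Below, $L_1,L_2,L_3\ge1$ are bounded by absolute powers of $L$. It\^o's formula
and \eqref{contract} with $a'=0$ give
\[
 \frac d{dt}\E\|\hat x\|^2
 \le\E\big[-\|\hat x\|^2/L+2(L+L^2)\|\hat x\|+L^2\big],
\]
so that $\E\|\hat x(t)\|^2\le L_1$ for all $t$. We use a rounded Euler scheme
with $t_j=jh$, $h\le1$ and $X_0=0$. On $[t_j,t_{j+1})$, put
\[
 X(t)=X_j+f(X_j)(t-t_j)+g(X_j)(W(t)-W(t_j)).
\]
Let $X_{j+1}$ be obtained by rounding $X(t_{j+1}-)$ to the lattice
$h_0\mathbb Z^{\hat r}$. This is a causal model with $q(t)=X_j$,
$\ell(t)=W(t)-W(t_j)$ and output $\phi(X(t))$.

Let $\psi(t)=\E\|\hat x(t)-X(t)\|^2$ and $\theta=\delta/L$. We show by
induction that $\psi\le\theta^2$. Suppose that $\psi(t_j)\le\theta^2$. Then
$\E\|X_j\|^2\le2L_1+2$, and $\E\|X(t)-X_j\|^2\le L_2h$ on the $j$th interval.
There, It\^o's formula, \eqref{contract} and the Lipschitz bounds give
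\begin{align*}
 \psi'&\le-\frac\psi L+2(L+L^2)\,\E\big[\|\hat x-X\|\,\|X-X_j\|\big]
 +L^2\,\E\|X-X_j\|^2\\
 &\le-\frac\psi{2L}+L_3h.
\end{align*}
Choose $h=\theta^2/(4LL_3)$. Then
$\psi(t)\le\frac{\theta^2}2(1+\ex^{-(t-t_j)/(2L)})\le\theta^2$ on the interval,
and $\psi(t_{j+1}-)^{1/2}\le\theta(1-h/(16L))$. Rounding adds at most
$h_0\sqrt{\hat r}$ to the root mean square error. The choice
$h_0=\theta h/(16L\sqrt{\hat r})$ therefore closes the induction. The two
outputs differ by at most $L\theta=\delta$ in root mean square.

An integer-valued random variable with second moment at most $V$ has entropy at
most $\frac12\log_2(2\pi\ex(V+\frac1{12}))$ bits \cite{CT}. We apply this to
each coordinate of $X_j/h_0$, with $V=(2L_1+2)/h_0^2$, and obtain
$b=O(\hat r\log(\hat rL/\delta))$. Since $r=m$, the claim follows. \qed

\end{document}
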